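# Memory and Rate of Learning for Partial Recursive Functions of Bounded Program Length

Claude

*Autonomous unpublished manuscript*

Suppes (1989) stated that every two-valued partial recursive function is asymptotically learnable by a register learning model. The first part of this article examines that theorem, whose proof has a gap, and reviews related work. The second part proves a quantitative replacement in which the model is given a bound $m$ on program length. With $2m+2$ bits of memory between trials, a model learns every partial recursive function within the bound, with probability one, from yes–no reinforcement, under any stimulus distribution whose support is the domain of the function. This memory is optimal up to an additive constant. For computable families of learners with $S$ bits, where $2m+2\le S\le 2^{m-O(1)}$, the least worst-case expected number of errors on two-valued functions under Suppes's distribution is determined up to an additive constant in the argument of a busy beaver function.

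The article has two parts. Part I explains why programs that fail to halt are the central obstacle to learning by register machines, and what is known about overcoming it. Part II gives axioms for a new model and proves matching upper and lower bounds.

The table summarizes the outcome. The learner must finish every trial and make finitely many errors, with probability one, on every two-valued function having a program of at most $m$ bits. Errors are counted in expectation under Suppes's distribution, for the worst such function. In the last two rows the learner and its memory size are computable from $m$. The number $B_m(n)$ is the largest output on input $m$ of a program of at most $n$ bits, and $\gamma$ is a constant.

| Bits $S$ kept between trials | Optimal number of errors |
|---|---|
| $S<2m-\gamma$ | learning is impossible |
| $2m+2\le S\le 2^{m-\gamma}$ | $B_m\big(2m-\log S+\log(m-\log S)\pm O(1)\big)$ |
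| $S\ge 2^{m+1}$ | $2^{m\pm O(1)}$ |

The model and the first two rows (Theorems 3–5) are, to my knowledge, new. The last row follows by standard methods.

## I. Earlier Work

### 1. Register Learning Models

The model of Suppes (1989, Definition 2) writes a program at random, keeps it while its responses are right, and erases it after an error. His Theorem 8 asserts that a two-valued partial function is partial recursive exactly when such a model learns it with probability one. The proof uses a particular stimulus distribution, in which the two values are equally likely and the length of the stimulus is geometric.

If all programs halted, the idea would work well. Drawing uniformly from the programs of at most $m$ bits would take $m+1$ bits of memory and at most $2^{m+1}$ errors in expectation. To escape infinite loops, however, Suppes's Axiom E3 interrupts the program with a fixed probability $\eta>0$ whenever a jump instruction is executed, and the model then guesses. The proof treats learning as complete once a correct program is stored. But E3 interrupts correct programs too, and after a wrong guess Axiom Er2 erases them.

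On a literal reading of the axioms the conclusion fails. Before the first jump instruction, nothing done to the response register depends on the stimulus. The program either finishes without such an instruction, or reaches one and is interrupted with probability $\eta$. Hence, on an event of probability at least $\eta$ that is independent of the stimulus, the response is also independent of the stimulus. Since the two values are equally likely, every trial has conditional error probability at least $\eta/2$, and errors recur forever.

Exempting stored programs from E3 would let a stored program loop on a new stimulus. Indeed, no computable amendment yields one model that serves for all recursive concepts (Theorem 6(iii)). The model must be told something about its target. I shall tell it only a bound on program length.

### 2. Inductive Inference

The diagonal arguments against a universal learner are due to Putnam (1963) and Gold (1967); see also Legg (2006). When an enumeration of total functions is available, learning is fast.

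**THEOREM 1 (Barzdin and Freivalds, 1972).** *For every effective enumeration of total recursive functions, some algorithm predicts the successive values of the $n$th function with at most $\log n+O(\log\log n)$ errors.*

Papazov and Flammarion (2025) obtain identification in the limit from information about running times. Soloveichik (2008) needs no such information, but obtains only approximately correct programs, which may diverge on new stimuli. The positive result closest to our problem is the following.

**THEOREM 2 (Freivalds and Wiehagen, 1979).** *One algorithm identifies every total recursive function in the limit, if it is also given an upper bound on the size of a program for that function.*

The method is *amalgamation* (Wiehagen, 1978; Case and Smith, 1983): run all unrefuted programs within the bound and use the first answer. Size bounds have been studied further by Jain and Sharma (1993), Hoyrup and Rojas (2017), and Brattka (2023). Amalgamation also works for partial functions, but recording the refuted programs takes about $2^{m+1}$ bits. Theorem 3 reduces this to $2m+2$. Theorems 1 and 2 are quoted for comparison and are not used below.

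### 3. Limited Memory

Freivalds, Kinber, and Smith (1995) separate the memory that survives between examples from the workspace used on one example, and I follow them. Learners with finitely many memory states are studied by Carlucci, Case, Jain, and Stephan (2007). Recent work treats language generation under memory limits (Kleinberg et al., 2026; Flammarion et al., 2026).

Raz (2016) and Garg, Raz, and Tal (2018) show that small memory can force exponentially many examples. Their concepts are total functions on a finite set, so random search bounds the expected number of errors by the size of the class. When programs may diverge, the price of small memory turns out to exceed every computable function of $m$.

## II. Learning Theory for Programs That Need Not Halt

### 1. Machines, Trials, and Errors

Stimuli are nonempty binary strings, into which several features may be coded. Logarithms are to base 2.

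Fix a universal register machine computing a partial function $U(p,x)$ with natural numbers as values. The program $p$ is a binary string, and I write $p(x)$ for $U(p,x)$. As usual in the theory of program size, $U$ is taken to be *optimal*: for each partial recursive $V$ there is a string $u$ such that $U(up,x)$ and $V(p,x)$ are the same partial function of $(p,x)$.

Let $P_m$ be the set of the $2^{m+1}-1$ programs of length at most $m$, and $\mathcal F_m$ the set of functions with nonempty domain that they compute. A *concept* is a partial function with nonempty domain and values in $\{0,1\}$. The concepts in $\mathcal F_m$ form $\mathcal C_m$.

**LEMMA 1.** *For each partial recursive $V(m,w,x)$ there is a constant $c$ such that, whenever $m\ge c$ and $|w|=m-c$, some program in $P_m$ computes $V(m,w,\cdot)$.*

*Proof.* Let $\bar c$ be a self-delimiting code for $c$ of length $O(\log c)$. Put $V'(\bar c w,x)=V(|w|+c,w,x)$, and let $u$ be the prefix that optimality supplies for $V'$. Choose $c\ge |u|+|\bar c|$. ∎

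The lower bounds apply to the following general kind of learner.

**DEFINITION 1.** *A learning machine is a register machine with a fair coin and an initial state $s_0$, which is a binary string. A trial starts with the current state and a stimulus $x$, all other registers being empty. The machine computes a response. It receives positive reinforcement if the response equals the target value $f(x)$, and negative reinforcement otherwise. It then computes its next state, which ends the trial. The machine has $S$ bits of memory if all its states have length $S$.*

Time and workspace within a trial are unrestricted. Only the state survives the trial, so in particular there is no separate trial counter.

Stimuli are drawn independently from a *presentation distribution*, that is, a distribution whose support is exactly $\operatorname{dom}f$. For a concept $f$, the *standard distribution* $\mu_f$ is that of Suppes, with geometric ratio $1/2$. Draw a value $y\in\{0,1\}$ and a length $\ell\ge1$ with probability $2^{-1-\ell}$, drawing again if no stimulus has that value and length. Then choose uniformly among the stimuli that do. Thus

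$$\mu_f(x)\ge 2^{-2|x|-1}\qquad(x\in\operatorname{dom}f).\tag{1}$$

**DEFINITION 2.** *A machine learns $f$ under $\mu$ if, with probability one, every trial ends and only finitely many responses are wrong. It learns $f$ stably if, in addition, with probability one it eventually stays in a state that responds correctly, with probability one, to each $x\in\operatorname{dom}f$.*

A machine $M$ is *adequate for $m$* if it learns each $f\in\mathcal C_m$ under $\mu_f$. The largest of the corresponding expected total numbers of errors is $\operatorname{err}_m(M)$. A *scheme* is a computable sequence of machines $M_m$ with $M_m$ adequate for $m$.

Finally, let $B_m(n)$ be the largest defined value $p(m)$ with $|p|\le n$, where $m$ is written in binary. Put $B_m(n)=0$ if there is none. This is a program-length form of the busy beaver function of Radó (1962). For fixed $c$, the number $B_m(m-c)$ eventually exceeds any computable $g(m)$, since one fixed program computes $g+1$.

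### 2. Register Learning Models with Tests

The model will use its stored program as a short name for a large set of other programs to be avoided.

Call $q\in P_m$ a *rival* of $p\in P_m$ if on some stimulus both halt with different values. Run all programs in $P_m$ on all stimuli in parallel, in a fixed manner. On first discovering that $q$ is a rival of $p$, list $q$, the stimulus found, and the value of $p$ there. This procedure, the *listing for $p$*, produces entries

$$(q_j,x_j,y_j),\qquad y_j=p(x_j)\ne q_j(x_j),\qquad 1\le j\le K(p)<2^{m+1}.$$

Let $t_j$ be the step at which entry $j$ appears. The listing gives no signal when it is complete.

The programs compatible with $p$ form what Brattka (2023) calls a pocket. Naming an enumerated set by counting its elements is a familiar device (Barzdin, 1968). The difficulty here is that the learner cannot simply guess $p$ and $K(p)$. A wrong guess might exclude every program that halts on the next stimulus. The model therefore raises its count one unit at a time, and only when reinforcement proves the next rival wrong.

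**DEFINITION 3.** *For integers $m\ge1$ and $d\ge0$, the register learning model $\mathfrak R_{m,d}$ is the machine specified by the following axioms.*

*Memory Axiom*

**M1.** A state is a triple $(p,k,L)$ with $p\in P_m$, $0\le k<2^{m+1}$, $L\subseteq P_m$ and $|L|\le d$. Initially $p$ is the empty program, $k=0$ and $L=\varnothing$.

*Response Axioms*

**A1.** On receiving $x$, the model runs the listing for $p$ from its beginning, breaking off with probability $1/2$ before each step. If it reaches entry $k+1$ and $x_{k+1}=x$, the trial is a *test* and the response is $y_{k+1}$.

**A2.** Otherwise the trial is a *race*. The model recomputes $q_1,\dots,q_k$ without breaking off. These programs and the members of $L$ are *excluded*. All other members of $P_m$ are run on $x$ in rotation. The first to halt is the *winner*, and its value is the response.

*Reinforcement Axioms*

**C1.** A positively reinforced test raises $k$ by one. A positively reinforced race leaves the state unchanged.

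**C2.** A negatively reinforced race with $|L|<d$ adds the winner to $L$.

**C3.** Any other negative reinforcement erases the memory. The new state is $(p',0,\varnothing)$, with $p'$ drawn uniformly from $P_m$, independently of the past.

The model $\mathfrak R_{m,0}$ keeps the characteristic features of Suppes's theory. It draws programs blindly, stores no stimulus, and erases everything after every error.

**THEOREM 3.** *The model $\mathfrak R_{m,d}$ stably learns every $f\in\mathcal F_m$ under every presentation distribution $\mu$. For $d=0$ it has $2m+2$ bits of memory.*

*More precisely, let $p^*\in P_m$ compute $f$, and let $k^*\ge0$ satisfy $K(p^*)-d\le k^*\le K(p^*)$. With $x_j,t_j$ taken from the listing for $p^*$, the expected number of errors is at most*

$$(d+1)(1+1/\rho),\qquad\text{where}\quad \rho=2^{-m-1}\prod_{j=1}^{k^*}\mu(x_j)\,2^{-t_j}>0.\tag{2}$$

*Proof.* Two facts hold initially and are preserved by each trial. First, $k\le K(p)$, since $k$ rises only after entry $k+1$ has been found. Second, every excluded program halts with a wrong value somewhere in $\operatorname{dom}f$. For members of $L$ this follows from C2. For $q_j$ it follows because the successful test showed $f(x_j)=y_j\ne q_j(x_j)$.

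Consequently the recomputation in A2 ends, and $p^*$ is never excluded. So every race ends, even when the stored program is wrong. The random procedures in A1 and C3 end with probability one.

Divide the trials into *cycles* separated by erasures. A cycle contains at most $d+1$ errors. Consider a cycle after the first. Given the earlier cycles, there is probability at least $\rho$ that its program is $p^*$ and its first $k^*$ trials are tests. Here $\rho>0$ because each $x_j$ in the listing for $p^*$ belongs to $\operatorname{dom}f$.

Such a cycle never ends. Its tests are all positively reinforced, so it reaches $(p^*,k^*,\varnothing)$. From then on, a wrong winner is a rival of $p^*$ that lies outside $\{q_1,\dots,q_{k^*}\}$ and is not yet in $L$. At most $d$ rivals lie outside that initial segment, and $L$ contains only such rivals. Hence $|L|<d$ whenever a race is wrong, and C3 never applies.

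The expected number of cycles is therefore at most $1+1/\rho$, which gives (2). In the last cycle $k$ and $L$ only increase, so the state is eventually constant. If a state errs with positive probability on some $x\in\operatorname{dom}f$, the probability of staying in it forever without error is zero. There are finitely many states, so the final state is almost surely correct on all of $\operatorname{dom}f$.

For $d=0$, the components $p$ and $k$ take $m+1$ bits each. ∎

Unlike Suppes's statement, Theorem 3 is not confined to two-valued functions or to a specially designed distribution. Reinforcement still says only whether the response was right.

### 3. The Memory Required

Naming the target takes about $m$ bits. I now show that learning takes twice as many, whatever finite information is built into the machine.

Number the learning machines effectively. Code triples $\langle e,s,i\rangle$ as stimuli, in an effectively recognizable and decodable way, where $e$ is a machine number and $s,i$ are strings. Call $i$ the *owner* of the stimulus.

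Define a partial recursive concept $D$ on these stimuli. For $x=\langle e,s,i\rangle$, simulate machine $e$ in state $s$ on $x$, along all sequences of coin tosses. Wait until either the response 0, or the set of nonzero responses, is found to have probability greater than $1/3$. Put $D(x)=1$ in the first case and $D(x)=0$ in the second. If the machine responds with probability one, $D(x)$ is defined. Whenever it is defined, the response differs from it with probability greater than $1/3$.

For a string $i$, let $g_i$ be 0 on stimuli owned by $i$ and coincide with $D$ elsewhere. For a nonempty set $I$ of strings, let $D_I$ be the restriction of $D$ to stimuli with owners in $I$. Its domain is nonempty, since some machines always respond. Notice that

$$g_i\text{ extends }D_I\quad\text{whenever }i\notin I.\tag{3}$$

For a nonzero binary vector $v$, let $I_v$ be the set of vectors of the same length having odd inner product with $v$. By optimality there is a constant $c_0$ such that $D$, $g_i$ and $D_{I_v}$ have programs of length at most $c_0$, $|i|+c_0$ and $|v|+c_0$, respectively. Put $\gamma=2c_0+6$. For $m\ge c_0+2$, put

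$$W=\{0,1\}^{m-c_0},\qquad N=|W|.$$

Then $D$, the $g_i$ with $i\in W$, and the $D_{I_v}$ with nonzero $v\in W$ all belong to $\mathcal C_m$.

Fix a machine, with number $e$, that is adequate for $m$. A state is *reachable under $g$* if some finite sequence of stimuli in $\operatorname{dom}g$, reinforced according to $g$, leads to it from $s_0$ with positive probability. Every such sequence has positive probability under $\mu_g$. Adequacy therefore implies:

> (T) If $g\in\mathcal C_m$, $s$ is reachable under $g$, and $x\in\operatorname{dom}g$, then the trial from $s$ on $x$, reinforced according to $g$, ends with probability one.

Let $E(s)$ be the set of $i\in W$ such that $s$ is not reachable under $g_i$. These are the alternatives that the state has ruled out.

**LEMMA 2.** *Let $I\subseteq W$ be nonempty.*

(i) *If $i\in W\setminus E(s)$, then $D(\langle e,s,i\rangle)$ is defined.*

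(ii) *If $s$ is reachable under $D_I$, then $E(s)\subseteq I$.*

(iii) *If a trial on a stimulus in $\operatorname{dom}D$ with owner $j$, reinforced according to $D$, can lead from $s$ to $s'$, then $E(s')\subseteq E(s)\cup\{j\}$.*

(iv) *If the machine has finitely many states and learns $D_I$ under its standard distribution, some state reachable under $D_I$ has $E(s)=I$.*

*Proof.* For (i), apply (T) to $g_i$, which is defined on every stimulus owned by $i$. Part (ii) follows from (3). For (iii), the same trial is possible under every $g_i$ with $i\ne j$.

Suppose (iv) fails. By (ii), each state $s$ reachable under $D_I$ has some $i\in I\setminus E(s)$. By (i), the stimulus $\langle e,s,i\rangle$ is in $\operatorname{dom}D_I$, and $s$ errs on it with probability greater than $1/3$. As there are finitely many states, the conditional error probability on each trial is bounded below by a positive constant. Errors then recur with probability one, a contradiction. ∎

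**THEOREM 4.** *A machine with $S$ bits that is adequate for $m$ has $S\ge2m-\gamma$.*

*If $m\ge\gamma$ and the machine also learns every nonempty partial recursive restriction of a concept in $\mathcal C_m$, under the standard distribution of that restriction, then $S\ge2^{m-\gamma}$.*

*Proof.* The first claim is vacuous for $m<c_0+2$. Otherwise fix a nonzero $v\in W$. By Lemma 2(iv), a path of trials under $D_{I_v}$ leads from $s_0$, where $E$ is empty, to a state where $E=I_v$. We have $|I_v|=N/2$. By (ii) and (iii), $E$ stays within $I_v$ along the path, and its size rises by at most one per trial. The path thus contains at least $N/4$ distinct states with

$$E(s)\subseteq I_v,\qquad |E(s)|>N/4.$$

For distinct nonzero $v,v'$ we have $|I_v\cap I_{v'}|=N/4$, so no state is counted for two vectors. Hence $2^S\ge(N-1)N/4\ge N^2/8$, and $S\ge2m-2c_0-3$.

Under the second hypothesis, (iv) applies to every nonempty $I\subseteq W$. Since also $E(s_0)=\varnothing$, the map $E$ takes all $2^N$ possible values. Hence $S\ge N$. ∎

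The second claim shows why Theorem 3 requires every stimulus in the domain to have positive probability. If the experimenter may withhold part of the domain, exponential memory is unavoidable.

### 4. The Exchange Between Memory and Rate

The bound (2) contains the running times $t_j$ and can be enormous. The next theorem shows that this is a property of the problem: with a suitable $d$, the model is optimal on the busy beaver scale. For $S<2^m$ put

$$\sigma=m-\log S,\qquad \delta=S/\sigma.$$

In the range considered below, $\delta$ is, up to a constant factor, the size of an arbitrary subset of $P_m$ that can be recorded in $S$ bits.

**THEOREM 5.** *Let $S=S(m)\ge2m+2$ be a computable integer-valued function.*

(i) *There are a constant $c$ and a scheme of models $M_m=\mathfrak R_{m,d(m)}$ with $S(m)$ bits such that, whenever $S(m)\le2^{m-\gamma}$,*
$$\operatorname{err}_m(M_m)\le B_m(2m-\log\delta+c).$$

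(ii) *For every scheme $(M_m)$ with $S(m)$ bits there is a constant $c$ such that, whenever $S(m)\le2^{m-\gamma}$,*
$$\operatorname{err}_m(M_m)\ge B_m(2m-\log\delta-c).$$

In this range $\sigma\ge\gamma$ and $2\le\delta\le S$. Comparing $\delta$ with a rational number amounts to comparing two integer powers, so the roundings below are computable.

*Proof of (i).* We take $d=2^a-1$. If $m$ is in the stated range, $S\ge4m+4$ and $\delta\ge32$, let $2^a$ be the largest power of two not exceeding $z=\delta/32$. Otherwise let $a=0$. When $S<4m+4$ and $\sigma\ge1$, the number $\delta$ is bounded by an absolute constant. So throughout the range,

$$a\ge\log\delta-O(1).\tag{4}$$

For $a=0$ the memory suffices, by Theorem 3. Otherwise the number of possible sets $L$ is at most

$$\sum_{j\le z}\binom{2^{m+1}}{j}\le\left(\frac{\mathrm e\,2^{m+1}}{z}\right)^{z}.$$

The logarithm of the right side is

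$$z\big(\log(64\,\mathrm e)+\sigma+\log\sigma\big)\le10z\sigma<S/2.$$

The pair $(p,k)$ takes $2m+2\le S/2$ bits, so $S$ bits suffice in this case too.

Let $p^*\in P_m$ compute $f\in\mathcal C_m$. Put $J=\lfloor K(p^*)/2^a\rfloor$ and $k^*=2^aJ$. By (1) and (2), the expected number of errors is at most the integer

$$2^a\Big(1+2^{m+1}\prod_{j=1}^{k^*}2^{2|x_j|+1+t_j}\Big).\tag{5}$$

Write $p^*$ in $m+1$ bits, followed by $J$ in $m+1-a$ bits. Given this string and $m$, a fixed algorithm recovers $a$ from the length, runs the listing for $p^*$ until $k^*$ entries appear, and outputs (5). Hence (5) is at most $B_m(2m-a+O(1))$, and (4) completes the proof. ∎

For the lower bound we cannot use $E(s)$ directly, because reachability is not decidable. The next lemma gives a computable substitute that serves for any prescribed number of trials. Keep the notation of the preceding section, for a machine $e$ that has $S$ bits and is adequate for $m$. Call a family $(A_i)_{i\in W}$ of sets of states *sound* if each $A_i$ contains $s_0$ and consists of states reachable under $g_i$. By Lemma 2(i), $D(\langle e,s,i\rangle)$ is then defined for all $s\in A_i$.

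**LEMMA 3.** *Given $e$, $m$, a sound family, and a rational $\varepsilon>0$, one can effectively enlarge the family to a sound family with the following property. If $i\ne j$, $s\in A_i$ and $s'\in A_j$, then the trial from $s$ on $\langle e,s',j\rangle$, reinforced according to $D$, ends in $A_i$ with probability at least $1-\varepsilon$.*

*Proof.* Take any such quadruple $(i,j,s,s')$ not yet treated, and put $x=\langle e,s',j\rangle$. The value $D(x)$ is defined, can be computed, and equals $g_i(x)$. By (T), the trial ends with probability one. Simulate it until the terminating coin sequences found have total probability at least $1-\varepsilon$, and add the resulting states to $A_i$. They are reachable under $g_i$, so soundness is preserved.

Repeat until no untreated quadruple remains. Later enlargements do not spoil a treated quadruple, and there are at most $N^2\,2^{2S}$ quadruples in all. ∎

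*Proof of (ii).* The target will watch many long computations. Each time one halts, it enlarges its set of owners to a set that no state represents. The number of times it can do so supplies the bits beyond $m$ in the argument of $B_m$.

Let $e$ be the number of $M_m$, and put $r=\lceil2\delta\rceil\le3\delta\le3S$. Since $\sigma\ge2c_0+6$,

$$\frac N{2r}\ge\frac{2^{m-c_0}}{6S}>2^{\sigma-c_0-3}\ge2^{\sigma/2}.$$

It follows that

$$\binom{N/2}{r}\ge\Big(\frac N{2r}\Big)^r>2^{\sigma\delta}=2^S.\tag{6}$$

Put $b=\lfloor\log(N/(2r))\rfloor\ge0$. Let $\lambda$ be the least value of $2^{-2|x|-1}$ over the stimuli $x=\langle e,s,i\rangle$ with $|s|=S$ and $i\in W$. All these quantities are computable from $m$.

*Construction.* For a string $w$ we enumerate a restriction $f_w$ of $D$. Consider the $2^b$ strings $ww'$ with $|w'|=b$. Write each one that contains a 1 as $0\cdots01q$, and run all the resulting programs $q$ on input $m$ in parallel. Begin with $I=\varnothing$ and $A_i=\{s_0\}$ for $i\in W$. Whenever one of the programs halts, suspend the others and perform the following *step*.

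1. Let $H$ be the largest output so far, and put $T=6(H+1)/\lambda$.
2. Enlarge $(A_i)$ by Lemma 3, with $\varepsilon=1/(2NT)$.
3. Add $r$ new elements of $W$ to $I$, in the first way that makes $I$ differ from $\{i\in W:s\notin A_i\}$ for every $s\in\{0,1\}^S$.
4. Put all stimuli $\langle e,s,i\rangle$ with $i\in I$ and $s\in A_i$ into $\operatorname{dom}f_w$, with the values given by $D$.

There are at most $2^b\le N/(2r)$ steps, so at least $N/2$ owners are unused before each step. By (6), instruction 3 can always be carried out.

The function $(m,w,x)\mapsto f_w(x)$, left undefined for $m$ outside the stated range, is partial recursive. By Lemma 1 there is a constant $c_1$ such that $f_w$ has a program in $P_m$ when $|w|=m-c_1$. If any step occurs, its domain is nonempty and $f_w\in\mathcal C_m$.

*Counting errors.* Suppose a step occurs, and let $H,T,\varepsilon,I,(A_i)$ have their values after the last one. Since the sets only grow,

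$$\operatorname{dom}f_w=\{\langle e,s,i\rangle:i\in I,\ s\in A_i\}.$$

Present $f_w$ under its standard distribution. If $i\in W\setminus I$, no stimulus presented is owned by $i$. By Lemma 3, a trial starting in $A_i$ then leaves $A_i$ with probability at most $\varepsilon$. Thus, with probability at least $1-NT\varepsilon=1/2$, all of the first $T$ trials start in states belonging to every $A_i$ with $i\notin I$.

For such a state $s$, the set $\{i\in W:s\notin A_i\}$ is contained in $I$. By instruction 3 it is not equal to $I$. So $s\in A_i$ for some $i\in I$, and $\langle e,s,i\rangle$ lies in $\operatorname{dom}f_w$. By (1), this stimulus comes next with probability at least $\lambda$. By the definition of $D$, it produces an error with probability greater than $1/3$. The expected number of errors is therefore at least

$$T\cdot\tfrac12\cdot\lambda\cdot\tfrac13>H.$$

*Choice of $w$.* Suppose $m\ge c_1$ and put $n=m-c_1+b-1$. Every program of length at most $n$ is watched for some $w$ of length $m-c_1$. If any of these programs halts on $m$, choose $w$ so that one with output $B_m(n)$ is watched. Then $H\ge B_m(n)$. If none halts, $B_m(n)=0$. In either case $\operatorname{err}_m(M_m)\ge B_m(n)$, and

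$$n\ge2m-\log\delta-c_0-c_1-5.$$

The values $m<c_1$ are covered by also taking $c\ge2c_1$, which makes the asserted bound zero for them. ∎

At $S=2m+2$ the optimum is $B_m(2m\pm O(1))$, and blind sampling with total erasure attains it. At $S=2^{m-\gamma}$ it is still $B_m(m\pm O(1))$. In particular, a scheme whose errors have a computable bound must use more than $2^{m-\gamma}$ bits for all large $m$.

To see the last assertion, observe that the proof of (ii) uses the memory bound only at the value of $m$ under consideration. It therefore applies, with $S=2^{m-\gamma}$, at each large $m$ for which $M_m$ has at most that many bits. The common length of the states, which can be read from $s_0$, is used in defining $\lambda$ and in instruction 3.

### 5. Unlimited Memory and the Role of Hierarchies

A further constant factor of memory changes the rate completely. The following theorem adapts the amalgamation and diagonal arguments credited in Part I.

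**THEOREM 6.**

(i) *There is a scheme with $2^{m+1}$ bits whose $m$th machine stably learns every nonempty restriction of a function in $\mathcal F_m$, under every presentation distribution, with fewer than $2^{m+1}$ errors.*

(ii) *Every scheme, whatever its memory, has a constant $c$ with $\operatorname{err}_m(M_m)\ge2^{m-c}$ for all large $m$.*

(iii) *No single machine learns every total recursive concept under its standard distribution.*

*Proof.* For (i), store a subset $L$ of $P_m$, initially empty. Make every trial a race among $P_m\setminus L$, and add wrong winners to $L$. A program extending the target is never added, and every error adds a new program. Stability follows as in Theorem 3.

For the other parts, let $\beta$ be an infinite binary sequence and put $h_\beta(x)=x[1]\oplus\beta_{|x|}$, where $x[1]$ is the first bit of $x$. All these concepts have the same standard distribution, $\mu(x)=4^{-|x|}$. Write $h^\ell$ for the concept given by $\beta_1,\dots,\beta_\ell$ followed by zeros.

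Given a machine, define $\beta$ inductively. For $y\in\{0,1\}$, consider the event that the first stimulus $x$ of length at least $\ell$ has length exactly $\ell$ and receives a response other than $x[1]\oplus y$. Its probability depends on $\beta$ only through $\beta_1,\dots,\beta_{\ell-1}$, and can be effectively approximated from below. If the machine learns $h^{\ell-1}$, the two probabilities sum to at least $1/2$. Search until one is found to exceed $1/5$, and let $\beta_\ell$ be the corresponding $y$. For any continuation of $\beta$, the machine then errs on a stimulus of length $\ell$ with probability greater than $1/5$.

For (ii), apply Lemma 1 to the procedure that reads $w$ as a binary numeral $\ell$, computes $\beta_1,\dots,\beta_\ell$ for $M_m$, and evaluates $h^\ell$. Let $c_2$ be the resulting constant. If $\ell<2^{m-c_2}$ and the first $\ell$ bits are defined, then $h^\ell\in\mathcal C_m$, so $\beta_{\ell+1}$ is defined. By induction $h^\ell\in\mathcal C_m$ for $\ell=2^{m-c_2}-1$. This concept causes at least $\ell/5$ errors in expectation.

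For (iii), a machine that learned every total recursive concept would make all of $\beta$ defined and recursive. On $h_\beta$ it would err at each length with probability greater than $1/5$. By Fatou's lemma it would err at infinitely many lengths with probability at least $1/5$, a contradiction. ∎

The equivalence that Suppes sought now takes the following form. Under any presentation distribution, a partial function is stably learnable by some machine exactly when it has a partial recursive extension. One direction is Theorem 6(i). For the other, take a correct final state, simulate it on all coin sequences, and output the first response found. When the domain is recursively enumerable, the condition says simply that the function is partial recursive.

Suppes argued from the slowness of his own model that practical learning requires a hierarchy of small tasks. Theorems 5 and 6 show that, in the worst case, the slowness is shared by every computable method that is given only a length bound. Hierarchies do help, because the proof of Theorem 6(i) works for any effective programming language. Suppose each of $n$ functions has a program of at most $b$ bits that may call the earlier functions within their domains, and each is taught until a correct final state is reached. The earlier final states can then serve as subroutines, and there are fewer than $n2^{b+1}$ errors in all.

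The lower bounds of Theorems 4 and 5 rest on three features of the problem. Success is required with probability one, targets may be partial, and a stimulus may be long enough to describe a memory state. I have not determined how memory and rate are related when a small probability of failure is allowed, or when the target is promised to be total.
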